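# The Implicit Prior of Noisy Mirror Flow on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We add Langevin noise to mirror flow on a linearly separable classification problem. The Gibbs measure of the loss has infinite mass, so the process has no equilibrium, and we ask which classifiers it outputs. For definable potentials with a non-degenerate horizon function $\phi_\infty$, we prove that the rescaled iterates converge in total variation to an explicit law. At constant temperature, the limiting direction is that of a uniform point in the unit ball of $\phi_\infty$, conditioned to classify the data correctly. The horizon function thus acts as a Bayesian *prior*. At a critical cooling rate, the limit is a Gibbs measure of the $\phi_\infty$-max-margin problem. We locate the exact threshold beyond which sampling gives way to margin maximisation.

## 1 Introduction

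A separable dataset has a whole cone of perfect linear classifiers, and the training algorithm decides which one is returned. Gradient descent chooses the Euclidean max-margin direction (Soudry et al., 2018). To describe the choice made by mirror flow, Pesme, Dragomir and Flammarion (2024) introduced the *horizon function* $\phi_\infty$ of the potential $\phi$. It is the asymmetric norm whose unit ball $S_\infty$ is the limiting shape of the sublevel sets of $\phi$, and it replaces the Euclidean norm in the margin problem.

A convex body also carries a probability distribution, the uniform one. Conditioning it on the labels gives a second way of choosing a classifier from $S_\infty$, namely posterior sampling. **Does the dynamics see the horizon shape as a prior?** We show that it does once noise is added, although no prior or penalty appears in the equation.

### 1.1 Informal statement of the main result

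For an exponential tailed loss $L$ and a temperature $T_t>0$, we study the mirror Langevin diffusion

$$
\mathrm d\nabla\phi(\beta_t)=-\nabla L(\beta_t)\,\mathrm dt+\sqrt{2T_t}\,\nabla^2\phi(\beta_t)^{1/2}\,\mathrm dW_t. \tag{ML}
$$

**Theorem 1 (Main result, informal).** *At constant or slowly decreasing temperature, $\beta_t/\|\beta_t\|$ converges in total variation to the direction of*

$$
b\sim\mathrm{Uniform}\{b:\ \phi_\infty(b)\le1,\ \ y_i\langle x_i,b\rangle>0\ \text{ for all } i\}.
$$

*If $\phi$ has a finite growth exponent $p$ and the temperature decreases at a critical rate, then $\beta_t/\log(1/T_t)$ converges to a law with density proportional to*

$$
\exp\big(-\kappa^p\phi_\infty(b)^p\big)\ \mathbf 1\{\min_i y_i\langle x_i,b\rangle\ge1\}.
$$

*Under faster cooling, the $\phi_\infty$-margin tends to its maximum in a time-averaged sense.*

The first law does not depend on the initialisation, the loss, the temperature or the growth of $\phi$. The second family interpolates between this posterior ($\kappa\to0$) and the max-margin solutions ($\kappa\to\infty$).

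### 1.2 Relevance of the question and related work

**Mirror flow in classification.** Sun et al. (2023) treat homogeneous potentials and Pesme et al. (2024) non-homogeneous ones. From the latter we take the definition of $\phi_\infty$ and its value in examples; we do not use their convergence theorem. For homogeneous networks, Jacobs and Montúfar (2026) normalise the margin by $\phi^*\circ\nabla\phi$, under an asymptotic homogeneity assumption. That function is central here too. All these results concern noiseless dynamics.

**Langevin diffusions.** Equation (ML) is due to Zhang et al. (2020). Its convergence theory (Chewi et al., 2020; Capdeville et al., 2026) requires a normalisable target, which separability rules out. The closest limit law we know is that of Di Gennaro et al. (2026): a logistic posterior with an explicit Gaussian prior tends, after rescaling, to a Gaussian conditioned on the separating cone as the prior variance diverges. In our setting the dynamics itself produces the prior, and it is generally not Gaussian. We know of no earlier limit law for (ML) on separable data.

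**Methods.** Comparison with a moving Gibbs measure is classical in simulated annealing (Holley et al., 1989), as is the use of entropy dissipation to obtain self-similar limits (Carrillo and Toscani, 2000). Deducing finite variation from definability is in the spirit of Kurdyka (1998). We also use an occupation estimate of Krylov (2020).

### 1.3 Notations

The norm $\|\cdot\|$ is Euclidean and $\phi^*$ is the convex conjugate. We write $H=\nabla^2\phi$, $u_t=\nabla\phi(\beta_t)$ and $D_\phi(w,\beta)=\phi(w)-\phi(\beta)-\langle\nabla\phi(\beta),w-\beta\rangle$. We set $x^\infty=0$ for $0\le x\le1$ and $x^\infty=\infty$ for $x>1$. Positive constants $c,C$ may change between lines and never depend on time.

## 2 Problem set-up

Let $x_i\in\mathbb R^d$, $d\ge2$, and $y_i\in\{-1,1\}$ for $1\le i\le n$. The loss and the margin are

$$
L(\beta)=\sum_i\ell(y_i\langle x_i,\beta\rangle),\qquad m(\beta)=\min_i y_i\langle x_i,\beta\rangle .
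$$

The initial point $\beta_0\in\mathbb R^d$ is arbitrary.

**Assumption 1.** The loss $\ell$ is smooth, convex and decreasing, and $\ell(z)\sim e^{-z}$ as $z\to\infty$.

**Assumption 2.** The potential is smooth, $\phi(0)=0$, $H$ is positive definite, and $\|\nabla\phi(\beta)\|\to\infty$ as $\|\beta\|\to\infty$. The sets $\{\phi\le c\}$, each divided by the largest norm of its elements, converge in Hausdorff distance as $c\to\infty$ to a set $S_\infty$ containing $0$ in its interior.

We write $N=\phi_\infty$ for the gauge of $S_\infty$. Any positive multiple of it can be used throughout.

**Assumption 3.** The data are separable: $m(b)>0$ for some $b$.

**Assumption 4.** The temperature $T:[0,\infty)\to(0,\infty)$ is smooth and non-increasing. The functions $\ell$, $\phi$ and $T$ are definable in a common o-minimal structure.

Definability holds for functions built from algebraic operations, exponentials and logarithms. We require neither separability nor self-concordance of $\phi$, and $S_\infty$ may have corners and flat faces.

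Under Assumption 2, $\nabla\phi$ is a diffeomorphism of $\mathbb R^d$, and both $\phi$ and $\phi^*$ are superlinear. Hence

$$
\psi(\beta):=D_\phi(0,\beta)=\phi^*(\nabla\phi(\beta))
$$

is non-negative and tends to infinity with $\|\beta\|$. It satisfies $\nabla\psi(\beta)=H(\beta)\beta$.

**Proposition 1.** *Equation (ML) has a unique global solution. For $t>0$, $\beta_t$ has a smooth density $\rho_t$, and*

$$
\partial_t\rho_t=\operatorname{div}J_t[\rho_t],\qquad J_t[\rho]:=H^{-1}(T_t\nabla\rho+\rho\nabla L). \tag{1}
$$

All proofs are given in the appendix.

## 3 Intuitive construction of the implicit prior

This section is heuristic, apart from the exact identity (2).

### 3.1 Warm-up: the Euclidean potential

Take $\phi=\|\cdot\|^2/2$ and a constant temperature. At large scales, the loss acts as a reflecting wall around the cone $\{m>0\}$. Reflected Brownian motion started at the apex has a Gaussian density restricted to the cone, because the Gaussian's probability current is radial and so never crosses the wall. We therefore expect a uniformly distributed separating direction.

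### 3.2 General potential: Gibbs measures that move by dilation

The identity $H^{-1}\nabla\psi=\beta$ gives a substitute for the Gaussian in every geometry. For any $s>0$,

$$
\mu\propto\exp\Big(-\frac L{T_t}-\frac\psi s\Big)\quad\Longrightarrow\quad J_t[\mu]=-\frac{T_t}s\,\beta\,\mu. \tag{2}
$$

Thus **the diffusion acts on these measures as an infinitesimal dilation.** If they have a limiting shape, a suitable choice of $s=s_t$ should make them an approximate solution of (1). We will see that the level sets of $\psi$ also have limiting shape $S_\infty$, which explains the prior.

The main difficulty is to show that the actual solution approaches this family, since the rescaled equation need not stay elliptic. For the hyperbolic entropy it degenerates on the coordinate hyperplanes, and passages between orthants become increasingly rare. We use only an averaged bound on $H$, which comes from convexity. This bound guarantees a total amount of mixing comparable to the logarithm of the size of $\nabla\phi$, which diverges by Assumption 2.

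## 4 Main result: convergence towards the $\phi_\infty$-posterior

### 4.1 Construction of the scale and the limit law

Let $\gamma=\max\{m(b):N(b)\le1\}$ be the maximal margin. Fix a maximiser $b^\star$, which need not be unique, and define

$$
Q(r)=\psi(rb^\star),\qquad P(r)=\int_0^r\frac{Q(s)}{s^2}\,\mathrm ds=\frac{\phi(rb^\star)}r-\langle\nabla\phi(0),b^\star\rangle .
$$

Both functions increase to infinity.

**Proposition 2.** *The growth exponent $p=\lim_{r\to\infty}rQ'(r)/Q(r)$ exists in $[1,\infty]$, and $Q^{-1}(\psi(\beta))\sim N(\beta)$ as $\|\beta\|\to\infty$. Consequently, as $r\to\infty$,*

$$
\frac{\psi(rb)}{Q(r)}\longrightarrow N(b)^p,\qquad\text{and}\qquad \frac{\psi(rb)}{Q(r)}\ge\sqrt{N(b)/2}-1. \tag{3}
$$

*The convergence is locally uniform, away from $\{N=1\}$ if $p=\infty$. The inequality holds for all $b$ once $r$ is large.*

The **scale** $r_t$ and the **cooling index** $\kappa$ are defined by

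$$
\int_1^{r_t}\frac{Q(s)}s\,\mathrm ds=\int_0^tT_s\,\mathrm ds,\qquad \kappa=\lim_{t\to\infty}\frac{\log(1/T_t)}{r_t}\in[0,\infty]. \tag{4}
$$

The limit exists by definability. A constant temperature gives $\kappa=0$, and $\kappa<\infty$ forces $r_t\to\infty$. The critical index is

$$
\kappa_c=\infty\ \text{ if }p<\infty,\qquad\kappa_c=\gamma\ \text{ if }p=\infty .
$$

### 4.2 Below the threshold: sampling

**Theorem 2.** *Under Assumptions 1–4, if $\kappa<\kappa_c$, then the law of $\beta_t/r_t$ converges in total variation to the probability density*

$$
\nu_\kappa(b)\ \propto\ \exp\big(-\phi_\infty(b)^p\big)\ \mathbf 1\{m(b)\ge\kappa\}.
$$

**Corollary 1.** *If $\kappa=0$, then $\beta_t/\|\beta_t\|$ converges in total variation to the law on the sphere with density proportional to $\phi_\infty(b)^{-d}\,\mathbf 1\{m(b)>0\}$. For every $\kappa<\kappa_c$, almost surely, the direction of every non-zero point in the support of $\nu_\kappa$ is a cluster point of $\beta_t/\|\beta_t\|$.*

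**Remark on the Bayesian interpretation.** Suppose the labels are generated by a teacher drawn uniformly from $S_\infty$. For $\kappa=0$, the limiting direction is an exact sample from the teacher's posterior direction. Its expected test error is therefore at most twice that of the Bayes predictor (Haussler et al., 1994).

### 4.3 At and above the threshold: margin maximisation

Define $\bar r_t$ by $\int_1^{\bar r_t}Q(s)e^{\gamma s}s^{-2}\,\mathrm ds=t$, and put $\lambda_t=\max(r_t,\bar r_t)$.

**Theorem 3.** *Under Assumptions 1–4, if $\kappa\ge\kappa_c$, then for every $\varepsilon\in(0,\gamma)$,*

$$
\frac1{P(\lambda_t)}\int_0^t\mathbb P\big(m(\beta_s)\le(\gamma-\varepsilon)\phi_\infty(\beta_s)\big)\,\mathrm dP(\lambda_s)\longrightarrow0 .
$$

*If moreover $1<p<\infty$ and $S_\infty$ is strictly convex, then $\beta_t/\lambda_t\to b^\star$ in probability.*

For $\kappa<\kappa_c$ and small $\varepsilon$, the probability inside the integral has a positive limit by Theorem 2. The threshold is therefore exact.

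## 5 Applications

We consider the three potentials used in the experiments of Pesme et al. (2024). In each case, constant temperature gives the posterior direction for the uniform prior on the unit ball of $N$.

**Euclidean potential.** For $\phi=\|\cdot\|^2/2$, we have $N=\|\cdot\|$, $p=2$ and $r_t^2\sim4\int_0^tT$ when this integral diverges. If $T_t\sim\theta\log t/t$ with $\theta>0$, then $\beta_t/\log t$ has limiting density proportional to

$$
e^{-\|b\|^2/(2\theta)}\,\mathbf 1\{m(b)\ge1\}.
$$

This is the Gibbs measure of the hard-margin SVM at temperature $\theta$. If $T_t=o(\log t/t)$, the direction converges in probability to the SVM direction.

**Hyperbolic entropy potential.** For $\phi(\beta)=\sum_j(\beta_j\operatorname{arcsinh}\beta_j-\sqrt{1+\beta_j^2}+1)$, we have $N=\|\cdot\|_1$, $Q(r)\sim r$ and $p=1$. If $T_t\sim\theta/t$, then $\beta_t/\log t$ has limiting density proportional to

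$$
e^{-\|b\|_1/\theta}\,\mathbf 1\{m(b)\ge1\}.
$$

The schedule $1/t$ thus maximises the margin in the Euclidean geometry, but samples from a truncated Laplace law in this one.

**Hyperbolic-cosine potential.** For $\phi(\beta)=\sum_j(\cosh\beta_j-1)$, we have $N=\|\cdot\|_\infty$, $\log Q(r)\sim r$ and $p=\infty$. If $T_t\sim t^{-\alpha}$ with $0\le\alpha<1$, then $r_t\sim(1-\alpha)\log t$ and $\kappa=\alpha/(1-\alpha)$. For $\alpha<\gamma/(1+\gamma)$,

$$
\frac{\beta_t}{\log t}\longrightarrow\mathrm{Uniform}\{b:\ \|b\|_\infty\le1-\alpha,\ \ m(b)\ge\alpha\}.
$$

Here **the critical cooling exponent depends on the margin of the dataset.** It is the value at which this polytope collapses onto the max-margin solutions.

## 6 Conclusion and limitations

Under Langevin noise, the horizon function determines a whole distribution over classifiers. The cooling schedule decides whether the process samples from a posterior, samples from a Gibbs measure of the margin problem, or maximises the margin.

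**Extensions and open problems.** Our results are asymptotic and hold in continuous time. They concern the noise in (ML), which differs from minibatch noise. Theorem 3 is proved without time averaging only for $1<p<\infty$ and strictly convex $S_\infty$.

The coercive gradient assumption cannot be dropped. Take $\phi=\sum_j\varphi(\beta_j)$ with $\varphi$ even and $\varphi''(x)=(1+x^2)^{-3/4}$, a constant temperature, and a feature $j$ that vanishes on the data. Then $\varphi'(\beta_{t,j})$ is a bounded martingale that converges to an endpoint of its range. The law of the final sign of $\beta_{t,j}$ therefore depends on $\beta_0$.

---

**Organisation of the appendix.** Appendix A treats the geometry of the potential. Appendix B establishes estimates on the diffusion. Appendix C proves Theorem 2, Corollary 1 and Theorem 3.

## A Proofs concerning the geometry at infinity

By Speissegger (1999), we may enlarge the o-minimal structure so that it contains $\exp$ and all primitives of its continuous one-variable functions. Then $N$, $Q$, $r_t$ and $\bar r_t$ are definable. We use three standard facts (van den Dries, 1998).

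- A definable function on a half-line is eventually $C^1$ and monotone, so it has a limit in $[-\infty,\infty]$.
- A definable family of non-empty sets has a definable selection.
- The members of a definable family have a uniformly bounded number of connected components.

Since $0$ is interior to $S_\infty$, for any $\delta>0$ the normalised sublevel sets eventually lie between $(1-\delta)S_\infty$ and $(1+\delta)S_\infty$. Hence, for each $\varepsilon>0$ and all sufficiently large $\beta'$,

$$
(1+\varepsilon)N(\beta)\le N(\beta')\quad\Longrightarrow\quad\phi(\beta)\le\phi(\beta'). \tag{5}
$$

**Proof of Proposition 2.** The limit $p$ exists by definability. If $p<1$, then $P$ is bounded, which contradicts the superlinearity of $\phi$.

*Comparing rays.* For $c>0$ and $b\ne0$, let $R(c,b)$ be the unique $R>0$ with $\psi(Rb)=c$. Differentiating in $s$ shows that the minimum in

$$
h(c,b)=\min_{s>0}\frac{c+\phi(sb)}s
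$$

is attained at $s=R(c,b)$. Thus $\partial_ch=1/R$ and $\nabla_bh=\nabla\phi(Rb)$.

On $\Sigma=\{N=1\}$, $R(c,\cdot)\to\infty$ uniformly as $c\to\infty$. Put $\tau(c)=h(c,b^\star)$, which tends to infinity by superlinearity. For $b,b'\in\Sigma$ and large $c$, the choice $s=R(c,b')/(1+\varepsilon)$ and (5) give $h(c,b)\le(1+\varepsilon)h(c,b')$. So $h(c,b)\sim\tau(c)$ uniformly on $\Sigma$. The Fenchel–Young inequality gives $\langle\nabla_bh(c,b),b'\rangle\le h(c,b')$ for every $b'\in\Sigma$, and therefore $\|\nabla_bh\|\le C\tau(c)$.

*Differentiating the equivalence.* We claim that $R(c,b^\star)/R(c,b)\to1$ uniformly on $\Sigma$. Otherwise, there is a definable curve $b(c)\in\Sigma$, defined for all large $c$, along which this ratio stays away from $1$. Its coordinates are bounded and eventually monotone, so $\int^\infty\|b'(c)\|\,\mathrm dc<\infty$. Since $\int^\infty\tau'/\tau=\infty$ and the ratio of the two integrands has a limit, we get $\|b'\|=o(\tau'/\tau)$. Consequently,

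$$
\frac1{\tau'(c)}\frac{\mathrm d}{\mathrm dc}h(c,b(c))=\frac{R(c,b^\star)}{R(c,b(c))}+o(1).
$$

The left side has a limit, which equals $1$ by L'Hôpital's rule. This contradiction proves the claim. As $R(c,b^\star)=Q^{-1}(c)$, the claim says that $Q^{-1}(\psi(\beta))\sim N(\beta)$.

The convergence in (3) follows because $Q(ar)/Q(r)\to a^p$, with $a\neq1$ if $p=\infty$. The inequality in (3) is trivial for $N(b)\le2$. For $N(b)\ge2$ and large $r$, we have $\psi(rb)\ge Q(rN(b)/2)\ge Q(r)\sqrt{N(b)/2}$, because eventually $sQ'(s)/Q(s)\ge1/2$. ∎

Call $a>0$ *admissible* if $p<\infty$, or if $p=\infty$ and $a<1$.

**Lemma 1.** *For admissible $a$ and all $r\ge1$, we have $Q(ar)\le C_aQ(r)$. Moreover, $|\phi|\le C_arP(r)$ and $\|\nabla\phi\|\le C_aP(r)$ on $\{N\le ar\}$.*

**Proof.** It suffices to consider large $r$. The first bound follows from the definition of $p$ and the monotonicity of $Q$.

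If $p<\infty$, then $P(2ar)\le CP(r)$ as well, and (5) gives $\phi\le\phi(2arb^\star)\le CrP(r)$ on $\{N\le ar\}$. If $p=\infty$, it gives $\phi\le\phi(rb^\star)\le CrP(r)$ there. Since $\phi$ is bounded below, this bounds $|\phi|$. Applying the same bound with a larger admissible $a$ and using convexity gives the gradient bound. ∎

## B Proofs of properties of the diffusion

**Proof of Proposition 1.** In the variable $u$, the coefficients of (ML) are smooth, so there is a unique solution up to explosion. By Itô's formula and the convexity of $L$, the drift of $\psi(\beta_t)=\phi^*(u_t)$ is

$$
d\,T_t-\langle\nabla L(\beta_t),\beta_t\rangle\le d\,T_0+L(0). \tag{6}
$$

Since $\psi$ is coercive, there is no explosion.

Using $\nabla_u=H^{-1}\nabla_\beta$, the generator is $f\mapsto T_t\operatorname{div}(H^{-1}\nabla f)-\langle\nabla L,H^{-1}\nabla f\rangle$. Hence (1) holds in the sense of distributions, and interior parabolic regularity gives smoothness. ∎

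The next lemma is the usual Bregman estimate, with a comparison point that moves along the max-margin ray.

**Lemma 2.** *Let $s\mapsto k_s>0$ be continuous, increasing and piecewise $C^1$. Put $w_s=k_sb^\star$ and $V_s=D_\phi(w_s,\beta_s)/k_s$. For every stopping time $\sigma\le t$,*

$$
\mathbb EV_\sigma+\mathbb E\int_0^\sigma\Big(L(\beta_s)+\frac{\dot k_s}{k_s}\psi(\beta_s)\Big)\frac{\mathrm ds}{k_s}\le V_0+\int_0^t\Big(L(w_s)+\frac{\dot k_s}{k_s}Q(k_s)+d\,T_s\Big)\frac{\mathrm ds}{k_s}.
$$

**Proof.** Up to an additive constant, $V=P(k)+\psi(\beta)/k-\langle u,b^\star\rangle$. By (6), its drift is

$$
\frac{\dot k}{k^2}\big(Q(k)-\psi(\beta)\big)+\frac{d\,T+\langle\nabla L(\beta),w-\beta\rangle}k .
$$

Bound the inner product by $L(w)-L(\beta)$, localise, and apply Fatou's lemma. ∎

From here until the proof of Theorem 3, we assume $\kappa<\kappa_c$. Define

$$
U_t=\frac L{T_t}+\frac\psi{Q(r_t)},\qquad\omega_t=P(r_t),\qquad\hat\rho_t(b)=r_t^d\rho_t(r_tb).
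$$

By (4), $\dot r/r=T/Q(r)$ and $\mathrm d\omega_t=T_t\,\mathrm dt/r_t$. Also $\omega_t\to\infty$.

We use the following case of Krylov (2020, Lemma 4.1). Let $u$ be an Itô process in $\mathbb R^d$ with drift $\mathsf b_s$ and covariance rate $2\mathsf a_s$, and let $\sigma$ be a stopping time. Put $A=\mathbb E\int_0^\sigma\operatorname{tr}\mathsf a_s\,\mathrm ds$ and $B=\mathbb E\int_0^\sigma\|\mathsf b_s\|\,\mathrm ds$. Then every Borel function $f\ge0$ satisfies

$$
\mathbb E\int_0^\sigma(\det\mathsf a_s)^{\frac1{d+1}}f(s,u_s)\,\mathrm ds\le C_d\,(A+B^2)^{\frac d{2d+2}}\,\|f\|_{L^{d+1}(\mathbb R^{d+1})}. \tag{7}
$$

**Lemma 3 (No escape and no concentration, on average).** *Let $\eta=1/(4d)$. For all large $t$,*

$$
\int_0^t\Big(\mathbb EU_s(\beta_s)+\int\hat\rho_s^{\,1+\eta}\Big)\mathrm d\omega_s\le C\omega_t .
$$

**Proof.** *Moment bounds.* Since $\kappa<\kappa_c$, there is an admissible $a$ with $a\gamma>\kappa$. Apply Lemma 2 with $k=ar$. We have $L(w_s)\le n\ell(a\gamma r_s)\le CT_s$ and $Q(ar_s)\le CQ(r_s)$. Thus, for every stopping time $\sigma\le t$,

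$$
\mathbb EV_\sigma+\mathbb E\int_0^\sigma U_s(\beta_s)\,\mathrm d\omega_s\le C\omega_t .
$$

Taking $\sigma=t$ bounds the first term of the lemma.

Fenchel–Young gives $D_\phi(w,\beta)\ge\langle\nabla\phi(\beta),z\rangle+\phi(w)-\phi(w+z)$ for all $z$. Choose $z$ along $u_s$ with length $\delta r_s$, for a small fixed $\delta$. Lemma 1 then yields $\|u_s\|\le C(V_s+\omega_s)$, so $\mathbb E\|u_\sigma\|\le C\omega_t$.

Now let $t$ be large enough that $\omega_t>\|u_0\|$. For $K\ge1$, take

$$
\sigma=t\wedge\inf\{s:\|u_s\|\ge K\omega_t\}.
$$

All constants below are independent of $K$. Markov's inequality gives $\mathbb P(\sigma<t)\le C/K$. Since $\ell'\le0$ and $m(b^\star)>0$, we have $\|\nabla L\|\le C\langle-\nabla L,b^\star\rangle$. Therefore

$$
B\le C\,\mathbb E\langle u_\sigma-u_0,b^\star\rangle\le C\omega_t .
$$

Itô's formula for $\|u\|^2$ gives $2A\le K^2\omega_t^2+2K\omega_tB$. Hence $A+B^2\le CK^2\omega_t^2$.

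*Density bound.* Here $\mathsf a_s=T_sH(\beta_s)$. Given $F\ge0$ on $[0,t]\times\mathbb R^d$, apply (7) to

$$
f(s,\nabla\phi(\beta))=\big(T_s/\det H(\beta)\big)^{\frac1{d+1}}F(s,\beta).
$$

Because $\mathrm du=\det H\,\mathrm d\beta$, the Hessian cancels on both sides. If $\rho_s^\sigma$ denotes the density of $\beta_s$ on the event $\{s<\sigma\}$, we obtain

$$
\iint F\rho_s^\sigma\,T_s\,\mathrm d\beta\,\mathrm ds\le C(K\omega_t)^{\frac d{d+1}}\Big(\iint F^{d+1}\,T_s\,\mathrm d\beta\,\mathrm ds\Big)^{\frac1{d+1}}.
$$

By duality and rescaling,

$$
\int_0^t\!\!\int(\hat\rho_s^\sigma)^{1+1/d}\,\mathrm db\,\mathrm d\omega_s=\int_0^tT_s\int(\rho_s^\sigma)^{1+1/d}\,\mathrm d\beta\,\mathrm ds\le CK\omega_t .
$$

For $M\ge1$, we have $(\hat\rho-M)_+\le(\hat\rho-\hat\rho^\sigma)+M^{-1/d}(\hat\rho^\sigma)^{1+1/d}$. Choosing $K=M^{1/(2d)}$ gives

$$
\int_0^t\!\!\int(\hat\rho_s-M)_+\,\mathrm db\,\mathrm d\omega_s\le CM^{-1/(2d)}\omega_t .
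$$

For $M<1$, the left side is at most $\omega_t$. Integrating against $M^{\eta-1}\mathrm dM$ over $(0,\infty)$ bounds the second term of the lemma. ∎

## C Proofs of the main results

Let $\Omega=\{m>\kappa\}$ if $p<\infty$, and $\Omega=\{m>\kappa,\ N<1\}$ if $p=\infty$. This set is open and convex, and it is non-empty because $\kappa<\kappa_c$. Define

$$
G_t(b)=e^{-U_t(r_tb)},\qquad Z=\int_\Omega e^{-N^p},\qquad\mu_t(\beta)=Z^{-1}r_t^{-d}\,G_t(\beta/r_t).
$$

Fix $t_0>0$ such that the inequality in (3) holds for $r\ge r_{t_0}$.

**Lemma 4 (An approximate solution).** *We have $G_t/Z\to\nu_\kappa$ almost everywhere, in $L^1$, and locally uniformly on $\Omega$. The error $e_t=\partial_t\mu_t-\operatorname{div}J_t[\mu_t]$ satisfies $\int_{t_0}^\infty\|e_t\|_{L^1}\,\mathrm dt<\infty$.*

**Proof.** We have $\ell(rm(b))\le L(rb)\le n\ell(rm(b))$, and $\ell(z)\to\infty$ as $z\to-\infty$. By (4), $L(r_tb)/T_t$ therefore tends to $0$ locally uniformly on $\{m>\kappa\}$, and to $\infty$ on $\{m<\kappa\}$. Together with (3), this gives the stated convergence, with the integrable majorant

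$$
G_t(b)\le\overline G(b):=\exp\big(1-\sqrt{N(b)/2}\big).
$$

By (2), $J_t[\mu_t]=-(\dot r_t/r_t)\beta\mu_t$. Differentiating the definition of $\mu_t$ gives

$$
\partial_t\mu_t=-\frac{\dot r_t}{r_t}\operatorname{div}(\beta\mu_t)+Z^{-1}r_t^{-d}(\partial_tG_t)(\beta/r_t).
$$

So $\|e_t\|_{L^1}=Z^{-1}\|\partial_tG_t\|_{L^1}$.

The sets $\{t>t_0:\partial_tG_t(b)>0\}$ form a definable family indexed by $b$. Each thus consists of at most $j$ intervals, with $j$ independent of $b$. It follows that $\int_{t_0}^\infty|\partial_tG_t(b)|\,\mathrm dt\le(2j+1)\overline G(b)$. Integrating over $b$ finishes the proof. ∎

Write $\Gamma(f,g)=\langle\nabla f,H^{-1}\nabla g\rangle$ and $\Gamma(f)=\Gamma(f,f)$, and set

$$
v_t=\sqrt{\frac{\mu_t}{\mu_t+\rho_t}},\qquad g_t=\mu_tv_t^2,\qquad I_t=\int\Gamma(v_t)\,\mu_t,\qquad\Delta_t=\int\frac{(\rho_t-\mu_t)^2}{\rho_t+\mu_t}.
$$

**Lemma 5 (Dissipation).** *The quantity $\Delta_t$ has a limit, and $\int_{t_0}^\infty T_tI_t\,\mathrm dt<\infty$.*

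**Proof.** We have $g=\mu\Phi(q)$ with $q=\rho/\mu$ and $\Phi(q)=1/(1+q)$. The chain rule and (1) give

$$
\partial_tg-\operatorname{div}J_t[g]=-T\mu\,\Phi''(q)\Gamma(q)+\big(\Phi(q)-q\Phi'(q)\big)e\le-8T\mu\,\Gamma(v)+|e| .
$$

Moreover, $J_t[g]=-(\dot r/r)\beta g+2T\mu vH^{-1}\nabla v$.

Let $\chi=\zeta(\psi/M)$, where $\zeta$ is smooth and non-increasing, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. Then $\langle\beta,\nabla\chi^2\rangle\le0$, and $4|v\chi\Gamma(v,\chi)|\le4\chi^2\Gamma(v)+\Gamma(\chi)$. Testing against $\chi^2$ yields

$$
\frac{\mathrm d}{\mathrm dt}\int\chi^2g+4T\int\chi^2\Gamma(v)\mu\le\|e\|_{L^1}+T\int\Gamma(\chi)\mu .
$$

We have $\Gamma(\chi)\le CM^{-2}\langle\beta,\nabla\psi\rangle$. Integration by parts along rays, justified by (3), gives

$$
\int\langle\beta,\nabla\psi\rangle e^{-\psi/Q(r)}=d\,Q(r)\int e^{-\psi/Q(r)}<\infty .
$$

Thus $\int\Gamma(\chi)\mu\to0$ as $M\to\infty$, locally uniformly in time. For $t_0\le s\le t$, we conclude that

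$$
\int g_t+4\int_s^tT I\le\int g_s+\int_s^t\|e\|_{L^1}.
$$

By Lemma 4, $TI$ is integrable and $\int g_t$ converges. Finally, $\Delta_t=4\int g_t-3\int\mu_t+1$ and $\int\mu_t\to1$. ∎

**Proof of Theorem 2.** We have $\Delta_t\le\|\rho_t-\mu_t\|_{L^1}\le C\sqrt{\Delta_t}$. By Lemmas 4 and 5, it suffices to prove that $\hat\rho_t\to\nu_\kappa$ in $L^1$ along one sequence of times tending to infinity.

*Choosing the times.* Put $Y_t=r_t\omega_tI_t$. Lemma 5 and dominated convergence give

$$
\int_{t_0}^tY_s\,\mathrm d\omega_s=\int_{t_0}^t\omega_sT_sI_s\,\mathrm ds=o(\omega_t).
$$

Apply Markov's inequality to this estimate and to Lemma 3, on the window $\{s:\omega_t/2\le\omega_s\le\omega_t\}$. We obtain a sequence of times tending to infinity along which

$$
Y_t\to0,\qquad\int U_t(r_tb)\,\hat\rho_t(b)\,\mathrm db\le C,\qquad\int\hat\rho_t^{\,1+\eta}\le C. \tag{8}
$$

We work along this sequence from now on.

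*The mass lies in $\Omega$.* By (3) and (8), the densities $\hat\rho_t$ are tight and uniformly integrable. For $M>0$, let $E_t=\{b\notin\Omega:U_t(r_tb)\le M\}$. Markov's and Hölder's inequalities give

$$
\int_{\Omega^c}\hat\rho_t\le C/M+C|E_t|^{\eta/(1+\eta)}.
$$

For fixed $M$, the sets $E_t$ lie in a fixed ball, and $U_t(r_tb)\to\infty$ almost everywhere outside $\Omega$. So $|E_t|\to0$. Letting $M\to\infty$ shows that $\int_{\Omega^c}\hat\rho_t\to0$.

*The density ratio becomes constant.* Let $\mathcal B\subset\Omega$ be a closed ball. It lies in $\{N\le a\}$ for some admissible $a$. The divergence theorem and Lemma 1 give

$$
\int_{r_t\mathcal B}\operatorname{tr}H\le Cr_t^{d-1}\omega_t .
$$

By Lemma 4, eventually $\mu_t\ge cr_t^{-d}$ on $r_t\mathcal B$. Put $\hat v_t(b)=v_t(r_tb)$. Using $\|\nabla v\|^2\le\Gamma(v)\operatorname{tr}H$ and Cauchy–Schwarz,

$$
\int_{\mathcal B}\|\nabla\hat v_t\|=r_t^{1-d}\int_{r_t\mathcal B}\|\nabla v_t\|\le Cr_t^{1-d}\,(r_t^dI_t)^{1/2}(r_t^{d-1}\omega_t)^{1/2}=C\sqrt{Y_t}\longrightarrow0 .
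$$

Now $0<\hat v_t\le1$ and $\Omega$ is connected. By the $L^1$ Poincaré inequality, a subsequence of $\hat v_t$ converges almost everywhere on $\Omega$ to a constant. Along it,

$$
\hat\rho_t=Z^{-1}G_t\,(\hat v_t^{-2}-1)\longrightarrow\theta\,\nu_\kappa\quad\text{almost everywhere on }\Omega,
$$

for a constant $\theta\in[0,\infty]$. Fatou's lemma gives $\theta\le1$. Tightness and uniform integrability upgrade the convergence to $L^1(\Omega)$. Since $\int_\Omega\hat\rho_t\to1$, we get $\theta=1$. ∎

**Proof of Corollary 1.** The first statement follows by integrating $\nu_0$ in polar coordinates.

For the second, restart the process at a time $s$. This changes the right side of the first equation in (4) by a constant, so the new scale is equivalent to the old one and the limit law is the same. Let $O$ be an open set of directions with limiting probability $\delta>0$, and let $A_j$ be the event that the direction visits $O$ after time $j$. Theorem 2 and the Markov property give $\mathbb P(A_j\mid\mathcal F_s)\ge\delta$ for every $s$, where $(\mathcal F_s)$ is the natural filtration. Lévy's zero–one law gives $\mathbb P(A_j)=1$. It remains to intersect over $j$ and over the sets $O$ of positive limiting probability in a countable base. ∎

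**Proof of Theorem 3.** *Comparing the scales.* Put $\widetilde T=Q(\lambda)\dot\lambda/\lambda$ and $w=\lambda b^\star$. We claim that

$$
\liminf_{t\to\infty}\frac{\log(1/\widetilde T_t)}{\lambda_t}\ge\gamma,\qquad T_t+L(w_t)=\begin{cases}o(\widetilde T_t)&\text{if }p<\infty,\\ O(\widetilde T_t)&\text{if }p=\infty.\end{cases} \tag{9}
$$

The function $\bar r$ is the scale that (4) assigns to $\bar T=\bar re^{-\gamma\bar r}$. In particular, $\int^\infty\bar T=\infty$ and $L(w)\le n\ell(\gamma\bar r)=o(\bar T)$. Let $\theta=\lim T/\bar T\in[0,\infty]$, which is also the limit of $\int_0^tT/\int_0^t\bar T$.

Suppose $p<\infty$. If $\theta>0$, then (4) and the regular variation of $Q$ give $r\ge c\bar r$. It follows that $\log(1/T)\le Cr$, which contradicts $\kappa=\infty$. So $\theta=0$. Eventually $\lambda=\bar r$ and $\widetilde T=\bar T$, and (9) holds.

Suppose $p=\infty$. By definability, eventually $\lambda=\bar r$ or eventually $\lambda=r$. In the first case, $\theta\le1$ and $\widetilde T=\bar T$. In the second, $\theta\ge1$, $\widetilde T=T$ and $\kappa\ge\gamma$. Both cases give (9).

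*Concentration.* Define

$$
\xi_t(b)=\frac{L(\lambda_tb)}{\widetilde T_t}+\frac{\psi(\lambda_tb)}{Q(\lambda_t)} .
$$

Since $\mathrm dP(\lambda_t)=\widetilde T_t\,\mathrm dt/\lambda_t$, Lemma 2 with $k=\lambda$ and (9) give

$$
\mathbb EV_t+\int_0^t\mathbb E\,\xi_s(\beta_s/\lambda_s)\,\mathrm dP(\lambda_s)\le\begin{cases}(1+o(1))P(\lambda_t)&\text{if }p<\infty,\\ CP(\lambda_t)&\text{if }p=\infty.\end{cases} \tag{10}
$$

By (9), $\xi_t\to\infty$ uniformly on $\{m\le\gamma-\delta\}$ for every $\delta>0$. By Proposition 2, $\liminf_t\inf_{N\ge a}\xi_t\ge a^p$ for every $a>0$. Combining these facts gives

$$
\liminf_{t\to\infty}\ \inf_{m\le(\gamma-\varepsilon)N}\xi_t\ \ge\ \Big(\frac\gamma{\gamma-\varepsilon}\Big)^p>1 .
$$

For $p=\infty$, this lower bound is infinite, and the first statement follows from (10). For $p<\infty$, the same two facts and the inequality $m\le\gamma N$ give $\inf\xi_t\ge1-o(1)$. Subtracting this from (10) proves the first statement. It also shows that $\mathbb EV_t=o(P(\lambda_t))$, that is,

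$$
\mathbb ED_\phi(w_t,\beta_t)=o(\phi(w_t)). \tag{11}
$$

*The strictly convex case.* If $1<p<\infty$, then $r\mapsto\phi(rb^\star)\sim rP(r)$ is regularly varying of index $p$. By (5), $\phi(\lambda_tb)/\phi(w_t)\to N(b)^p$ locally uniformly. This limit is strictly convex when $S_\infty$ is.

Convexity of $\phi$ gives

$$
D_\phi(w,\beta)\ge\phi(w)+\phi(\beta)-2\phi\big((w+\beta)/2\big),
$$

and $D_\phi(w,\cdot)$ increases along rays starting at $w$. For each $\delta>0$ and large $t$, we therefore have $D_\phi(w_t,\beta)\ge c_\delta\,\phi(w_t)$ whenever $\|\beta/\lambda_t-b^\star\|\ge\delta$. Markov's inequality and (11) give $\beta_t/\lambda_t\to b^\star$ in probability. ∎
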